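\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\providecommand{\coloneqq}{\mathrel{\mathop:}=}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Methods of Centers for Strongly Convex Functions:\\
Optimal Dimension-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The Method of Ellipcenters examines two points of the current
level set and moves toward its center.
For $L$-smooth, $\mu$-strongly convex functions with $\kappa=L/\mu$,
its plane-search form is known to reach relative accuracy $\varepsilon$
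in $O(\kappa\log(1/\varepsilon))$ iterations.
We determine, up to absolute constants, the best dimension-free
iteration bounds for methods built on this principle.
If each iteration examines finitely many points of the level set, the
optimal bound is $\Theta(\kappa^{1/3}\log(1/\varepsilon))$.
If it examines the whole level set, the optimal factor of one step is
$1-\Theta(\kappa^{-1/4})$, attained by the midpoint of the incenter and
the circumcenter, and the optimal number of iterations is
$\Theta(\kappa^{1/5}\log(1/\varepsilon))$.
The method attaining the last bound has no parameters and uses only the
shapes of the level sets.
The lower bounds allow unlimited memory and exact searches over
subspaces of any fixed dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

The minimizer of a strongly convex quadratic is the center of each of
its level sets.
The Method of Ellipcenters (ME) of~\cite{ME2025} uses this fact in two
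dimensions.
It evaluates the gradient at the iterate $x^k$ and at a companion point
with the same objective value, and moves to the center of the section
of the level set by the plane of the two gradients.
The method has been extended to $L$-smooth, $\mu$-strongly convex
functions through ellipses~\cite{BCFG2026} and through a plane
search~\cite{BC2026}; relaxation and momentum were added, for
quadratics, in~\cite{BGO2026}.
For the plane search, Bello-Cruz~\cite{BC2026} proves a contraction
factor of at most $(\kappa-1)^2/(\kappa+1)^2$, with $\kappa=L/\mu$.
His computations indicate that the worst-case factor of one step is
$1-\Theta(1/\kappa)$, as for steepest descent.

This leaves open how much the underlying principle can give.
A method could take more companion points, or remember the earlier
ones.
In the limit it could see the entire sublevel set
\begin{align}\label{eq:K}
  K_k\coloneqq\{x\in\R^n:f(x)\leq f(x^k)\}
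\end{align}
and move to any center of it.
We answer the question for two classes of methods, neither of which
evaluates a gradient in the interior of $K_k$ before choosing
$x^{k+1}$.
A \emph{finite} level-set method explores, in each iteration, a number
of directions that is arbitrary but independent of $n$.
A \emph{complete} level-set method knows $f$ everywhere on and outside
the boundary of $K_k$.
Section~\ref{sec:classes} gives the definitions.
We prove the following.
\begin{enumerate}
  \item Finite methods can reduce the optimality gap by the factor
    $\varepsilon$ in $O(\kappa^{1/3}\log(1/\varepsilon))$ iterations,
    with $\lceil\kappa^{1/3}\rceil$ gradients on each level set
    (Theorem~\ref{thm:MC}).
    No larger number of companion points improves this order
    (Theorem~\ref{thm:lower}).
  \item The center of the largest ellipsoid in $K_k$, which is the
    $n$-dimensional ellipcenter, has the contraction factor
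    $1-(8\kappa)^{-1/2}$.
    The midpoint of the incenter and the circumcenter of $K_k$ has the
    factor $1-(32\kappa)^{-1/4}$ (Theorem~\ref{thm:one}).
    No complete method guarantees a factor better than
    $1-O(\kappa^{-1/4})$ for one step (Theorem~\ref{thm:lower}).
  \item Over many steps the exponent improves once more.
    Averaging the two centers with a third, moving point gives
    \begin{align}\label{eq:main}
      f(x^{k+1})-f^*\leq
      \exp\Bigl(\frac19-\frac{k}{9\kappa^{1/5}}\Bigr)
      \bigl(f(x^1)-f^*\bigr),
    \end{align}
    where $f^*$ is the optimal value, without knowledge of $\mu$, $L$,
    or $f^*$ (Theorem~\ref{thm:TC}).
    The exponent $1/5$ is optimal among complete methods, including
    randomized ones (Theorem~\ref{thm:lower}).
  \item Without strong convexity, the same algorithm has the rate
    $O(k^{-4})$, which is also optimal among complete methods
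    (Corollary~\ref{cor:convex}).
\end{enumerate}

The exponents $1/4$ and $1/5$ come from one dichotomy.
Let $q$ be the ratio of the circumradius of $K_k$ to its inradius.
If $q$ is large, smoothness and strong convexity force one of the two
centers to lie deep in $K_k$, and the relative decrease is at least of
order $q/\sqrt\kappa$.
If $q$ is small, convexity alone gives a relative decrease of order
$1/q$ in one step, and of order $q^{-2/3}$ per step over several steps.

All these bounds count iterations, that is, level sets visited.
They do not conflict with the $\Omega(\sqrt\kappa\log(1/\varepsilon))$
lower bound on gradient evaluations~\cite{NY1983}, and we do not claim
that the centers of a general convex body are cheap to compute.

\paragraph{Relation to earlier work.}
Methods of centers go back to Huard~\cite{Huard1967}.
Centers of inscribed balls and ellipsoids are used as query points of
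cutting-plane methods in~\cite{EM1975,TKE1988}, and analytic centers of
sublevel polytopes in~\cite{Renegar1988}.
The polynomial bounds in this line of work depend on the dimension or
on the number of constraints.
The best dimension-free bound we know in either of our classes is
$O(\sqrt\kappa\log(1/\varepsilon))$, which follows from Nemirovski's
subspace methods~\cite{NY1983}; see~\cite{DT2020,KDG2026} for recent
analyses of such methods.

Several tools below are borrowed.
Coupling a descent sequence with a projected-gradient sequence is the
mechanism of~\cite{AZO2017}.
The exponent $2/3$ also occurs for ball optimization
oracles~\cite{Carmon2020}, which, unlike our methods, minimize $f$ over
a full-dimensional ball.
Algorithm~MC is a two-target version of the level
method~\cite{LNN1995,Lan2015}.
The lower bounds use smoothed chains of affine
functions~\cite{NY1983,GN2015} and a wall term in the spirit
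of~\cite{BJLLS2019}.
A chain of affine functions does not suffice against complete methods,
since the whole level set displays all its facets.
For these methods we hide the chain in the motion of the vertex of an
orthant.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:methods} defines the two classes and the algorithms.
The upper bounds are proved in Section~\ref{sec:global} and the lower
bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

The norm $\nm{\cdot}$ is Euclidean, and $x_+$, $x_-$ are the
coordinatewise positive and negative parts of $x$.
Unless stated otherwise, $f$ belongs to the class
$\mathcal F_{\mu,L}(\R^n)$ of $\mu$-strongly convex functions with
$L$-Lipschitz gradient, $0<\mu\leq L$, and $x^*$ is its minimizer.
For iterates with nonincreasing values we write
\[
  \Delta_k\coloneqq f(x^k)-f^*,\qquad
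  D_k\coloneqq f(x^k)-f(x^{k+1}).
\]
A method that reaches $x^*$ stays there.

\begin{proposition}[Standard inequalities
  {\cite[Section~2.1]{Nesterov2004}}]
For all $x,y\in\R^n$,
\begin{gather}
  \frac\mu2\nm{y-x}^2\leq f(y)-f(x)-\ip{\nabla f(x)}{y-x}
  \leq\frac L2\nm{y-x}^2,\label{eq:sandwich}\\
  2\mu(f(x)-f^*)\leq\nm{\nabla f(x)}^2\leq2L(f(x)-f^*),\label{eq:PL}\\
  f\Bigl(\frac{x+y}2\Bigr)\leq\frac{f(x)+f(y)}2-\frac\mu8\nm{x-y}^2.
  \label{eq:midpoint}
\end{gather}
\end{proposition}

Let $\Delta_k>0$.
Then $K_k$ is a convex body with boundary $\{f=f(x^k)\}$.
An \emph{incenter} $b^k$ is the center of a largest ball contained in
$K_k$, of radius $r_k$; ties are broken arbitrarily.
The \emph{circumcenter} $c^k$ is the center of the smallest ball
containing $K_k$, of radius $R_k$.
By the optimality condition for this ball, $c^k$ is a convex
combination of points of $K_k$ at distance $R_k$ from it.
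We set $q_k\coloneqq R_k/r_k\geq1$.
For $k\geq j$, convexity gives
$x^*+(\Delta_k/\Delta_j)(K_j-x^*)\subset K_k\subset K_j$, and hence
\begin{align}\label{eq:scaling}
  r_k\geq\frac{\Delta_k}{\Delta_j}\,r_j,\qquad
  q_k\geq\frac{\Delta_k}{\Delta_j}\,q_j.
\end{align}

The lower bounds use the following classical facts; see, for
instance,~\cite{BauschkeCombettes}.

\begin{proposition}[Moreau envelope]\label{prop:moreau}
Let $F:\R^n\to\R$ be $\mu_0$-strongly convex, let $L_0>0$, and set
$f(x)\coloneqq\min_z\{F(z)+\frac{L_0}2\nm{x-z}^2\}$.
Then $f$ is $L_0$-smooth and $\mu_0L_0/(\mu_0+L_0)$-strongly convex.
The minimizer $z$, called the proximal point of $x$, is unique, and
$\nabla f(x)=L_0(x-z)\in\partial F(z)$.
\end{proposition}

\section{The methods}\label{sec:methods}

\subsection{Two classes of level-set methods}\label{sec:classes}

In both classes, memory and computation are unrestricted, and $\mu$ and
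$L$ may be known.

\begin{definition}[Finite methods]\label{def:finite}
A finite level-set method of width $p$ is deterministic and maintains a
linear subspace $W$, initially $\operatorname{span}\{x^1\}$.
At all times it knows the restriction of $f$ to $W$.
During iteration $k$ it may adaptively add at most $p$ vectors to $W$
and ask for $\nabla f(y)$ at any points $y\in W$ with
$f(y)\geq f(x^k)$.
It then chooses $x^{k+1}\in W$ with $f(x^{k+1})\leq f(x^k)$.
\end{definition}

\begin{definition}[Complete methods]\label{def:complete}
A complete level-set method of width $p$ may be randomized.
At iteration $k$ it receives $x^k$ and the function $\max\{f,f(x^k)\}$
on all of $\R^n$, and it chooses an affine subspace $\Pi_k$ of
dimension at most $p$.
The next iterate is the minimizer of $f$ over $\Pi_k$ if this point
improves on $x^k$, and $x^k$ otherwise.
\end{definition}

The function $\max\{f,f(x^k)\}$ determines $K_k$ and every gradient on
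its boundary.
The plane-search form of ME is therefore in both classes, with $p=2$.
The variants in~\cite{BCFG2026,BGO2026} are finite methods of width
two, since all their searches take place in $W$.

\subsection{Algorithms}

The first algorithm is a complete method of width zero.
It stops if it reaches $x^*$.

\smallskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}\\[-2pt]
\textbf{Algorithm TC.} Method of three centers.\\[-6pt]
\noindent\rule[0.5ex]{\columnwidth}{0.4pt}

\noindent\textbf{Input:} $x^1\in\R^n$; set $k=1$.

\smallskip
\noindent\textbf{Step 1.}
Start a phase: set $R=R_k$, $q=q_k$, $N=\lceil q^{2/3}\rceil$, and
$z^k=c^k$.

\smallskip
\noindent\textbf{Step 2.}
Set $x^{k+1}=\frac13(b^k+c^k+z^k)$.

\smallskip
\noindent\textbf{Step 3.}
Let $\nu^k$ be the outer unit normal of $K_{k+1}$ at $x^{k+1}$, and let
$z^{k+1}$ be the projection of $z^k-(R/\sqrt N)\,\nu^k$ onto $K_{k+1}$.

\smallskip
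\noindent\textbf{Step 4.}
Set $k\leftarrow k+1$.
If the phase has had $N$ iterations or $q_k<q/2$, go to Step~1;
otherwise go to Step~2.\\[-6pt]
\noindent\rule[0.5ex]{\columnwidth}{1pt}

\begin{remark}[Information used]
Algorithm~TC depends on $f$ only through the sets $K_k$, that is,
through comparisons of other points with the current iterate.
Its iterates do not change if $f$ is composed with a strictly
increasing function.
\end{remark}

The second algorithm is a finite method of width $s$.
It also runs in phases, each with an anchor $\bar x$, an estimate
$\delta$ of the gap, and two targets
\[
  \tau_1\coloneqq f(\bar x)-\delta/2,\qquad
  \tau_2\coloneqq f(\bar x)-3\delta/4.
\]
The \emph{cut} at $y$ is the affine function
$f(y)+\ip{\nabla f(y)}{\cdot-y}$, and $\ell$ denotes the maximum of the
cuts collected so far in the phase.
We call $\ell$ \emph{conclusive} if $\{\ell\leq\tau_2\}$ has no point
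within distance $\sqrt{2\delta/\mu}$ of $\bar x$.
Otherwise, $z_i$ denotes the projection of $\bar x$ onto
$\{\ell\leq\tau_i\}$ for $i=1,2$.
These two points are updated after each cut, and equal $\bar x$ before
the first one.

\smallskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}\\[-2pt]
\textbf{Algorithm MC.} Method of multiple companions.\\[-6pt]
\noindent\rule[0.5ex]{\columnwidth}{0.4pt}

\noindent\textbf{Input:} $x^1\in\R^n$, $\mu$, and an integer $s\geq1$;
set $k=1$ and $\delta=\nm{\nabla f(x^1)}^2/(2\mu)$.

\smallskip
\noindent\textbf{Step 1.}
Start a phase: set $\bar x=x^k$ and discard all cuts.

\smallskip
\noindent\textbf{Step 2.}
If $\nabla f(x^k)=0$, stop; otherwise add the cut at $x^k$.

\smallskip
\noindent\textbf{Step 3.}
Repeat at most $s-1$ times, while $\ell$ is not conclusive and some
$z_i$ lies outside $K_k$: add the cut at the last point of $K_k$ on the
segment from $x^k$ to that $z_i$.

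\smallskip
\noindent\textbf{Step 4.}
Let $x^{k+1}$ minimize $f$ over
$A_k\coloneqq x^1+\operatorname{span}\{\text{all gradients evaluated so far}\}$.

\smallskip
\noindent\textbf{Step 5.}
Set $k\leftarrow k+1$.
If $\ell$ is conclusive or $f(x^k)\leq f(\bar x)-\delta/4$, set
$\delta\leftarrow3\delta/4$ and go to Step~1; otherwise go to
Step~2.\\[-6pt]
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\smallskip

As in ME, every gradient of iteration $k$ is evaluated on the level set
$\{f=f(x^k)\}$.

\section{Global convergence}\label{sec:global}

\subsection{Geometry of the centers}

In this subsection $x^k\neq x^*$ is fixed.

\begin{lemma}[Depth of the centers]\label{lem:depth}
Let $S=-S$ be a compact convex set and
$\sigma\coloneqq\max_{v\in S}\nm v$.
If $b+S\subset K_k$ and no translate of $S$ lies in the interior of
$K_k$, then
\begin{align}\label{eq:symmetric}
  f(x^k)-f(b)\geq\frac{\Delta_k^2}{4L\sigma^2}.
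\end{align}
Moreover,
\begin{align}\label{eq:depths}
  f(x^k)-f(b^k)\geq\frac{\Delta_k^2}{4Lr_k^2},\qquad
  f(x^k)-f(c^k)\geq\frac{\mu R_k^2}2,
\end{align}
and the sum of these two decreases is at least
$q_k\Delta_k/\sqrt{2\kappa}$.
\end{lemma}

\begin{proof}
The function $\Phi(x)\coloneqq\max_{v\in S}f(x+v)$ is at least $f(x^k)$
everywhere and equals $f(x^k)$ at $b$.
By~\eqref{eq:sandwich}, $\Phi(x^*)\leq f^*+L\sigma^2/2$, so
$t\coloneqq\Delta_k/(L\sigma^2)\leq1/2$.

The derivative of $\Phi$ at $b$ in the direction $x^*-b$ is
nonnegative.
By Danskin's formula for the directional derivative of a maximum, there
is $v\in S$ such that $y\coloneqq b+v$ satisfies $f(y)=f(x^k)$ and
$\ip{\nabla f(y)}{x^*-b}\geq0$.
Hence
\[
  \ip{\nabla f(y)}{v}\geq\ip{\nabla f(y)}{y-x^*}\geq\Delta_k,
\]
and~\eqref{eq:sandwich} gives
\[
  f(b+(1-t)v)\leq f(x^k)-t\Delta_k+\frac L2t^2\sigma^2
  =f(x^k)-\frac{\Delta_k^2}{2L\sigma^2}.
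\]
The point $b-(1-t)v$ lies in $K_k$.
Since $b$ is the midpoint of these two points,~\eqref{eq:symmetric}
follows from convexity.

Taking for $S$ the ball of radius $r_k$ gives the first inequality
in~\eqref{eq:depths}.
For the second, write $c^k=\sum_iw_iy_i$ as a convex combination with
$y_i\in K_k$ and $\nm{y_i-c^k}=R_k$, and average the inequalities
\[
  f(x^k)\geq f(y_i)\geq f(c^k)+\ip{\nabla f(c^k)}{y_i-c^k}
  +\frac{\mu R_k^2}{2}.
\]
The last claim is the arithmetic--geometric mean inequality.
\end{proof}

The next lemma uses only convexity.
It says that a step with a small decrease produces a hyperplane that
separates $x^*$ from the averaged points by a wide margin.

\begin{lemma}[Deep separation]\label{lem:cut}
Let $j\geq2$, $p_1=b^k$, and $p_2,\dots,p_j\in K_k$.
Set $x\coloneqq\frac1j\sum_ip_i$ and $D\coloneqq f(x^k)-f(x)$, and
suppose that $g\coloneqq\nabla f(x)\neq0$.
Then, with $\xi\coloneqq\ip{g}{p_j-x^*}/\nm g$,
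\begin{align}\label{eq:cut}
  \Delta_k\leq jD\,\max\{1,\xi/r_k\}.
\end{align}
\end{lemma}

\begin{proof}
Every $u\in K_k$ satisfies $\ip g{u-x}\leq f(u)-f(x)\leq D$.
We apply this to $p_1+r_kg/\nm g$ and to $p_2,\dots,p_j$.
Since $\sum_i(p_i-x)=0$, the sum of all $j$ inequalities and the sum of
the first $j-1$ are, respectively,
\[
  r_k\nm g\leq jD,\qquad
  \ip g{x-p_j}\leq(j-1)D-r_k\nm g.
\]
Therefore
$\Delta_k-D\leq\ip g{x-x^*}\leq(j-1)D+\nm g(\xi-r_k)$.
If $\xi\leq r_k$, this gives $\Delta_k\leq jD$.
Otherwise, inserting $\nm g\leq jD/r_k$ gives $\Delta_k\leq jD\xi/r_k$.
\end{proof}

\subsection{The rates of complete methods}

\begin{theorem}[One step]\label{thm:one}
Let $x^k\neq x^*$.
\begin{enumerate}
  \item If $x^{k+1}$ is the center of the ellipsoid of maximal volume
    in $K_k$, then
    $\Delta_{k+1}\leq\bigl(1-(8\kappa)^{-1/2}\bigr)\Delta_k$.
  \item If $x^{k+1}=\frac12(b^k+c^k)$, then
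    $\Delta_{k+1}\leq\bigl(1-(32\kappa)^{-1/4}\bigr)\Delta_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
No translate of the maximal ellipsoid lies in the interior of $K_k$,
since such a translate could be enlarged.
Let $\sigma$ be its longest semiaxis.
Then $D_k\geq\Delta_k^2/(4L\sigma^2)$ by~\eqref{eq:symmetric}, and
$D_k\geq\mu\sigma^2/2$ by~\eqref{eq:midpoint} at the ends of the
longest axis.
The product of the two bounds is $D_k^2\geq\Delta_k^2/(8\kappa)$.

For the midpoint, we may assume $x^{k+1}\neq x^*$.
Lemma~\ref{lem:depth} and convexity give
$D_k\geq q_k\Delta_k/\sqrt{8\kappa}$.
Lemma~\ref{lem:cut} with $j=2$ and $\xi\leq\nm{c^k-x^*}\leq R_k$ gives
$D_k\geq\Delta_k/(2q_k)$.
The product is $D_k^2\geq\Delta_k^2/\sqrt{32\kappa}$.
\end{proof}

\begin{lemma}[One phase]\label{lem:phase}
Every completed phase of Algorithm~TC multiplies the optimality gap by
at most $e^{-2/9}$.
\end{lemma}

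\begin{proof}
Let the phase start at index $j$.
Since $2/3<e^{-2/9}$, we may assume that the final gap exceeds
$\frac23\Delta_j$.
By~\eqref{eq:scaling}, the test $q_k<q/2$ then never succeeds.
So the phase has $N$ iterations, and in each of them
$r_k\geq\frac23r_j$ and $D_k<\Delta_k/3$.

Set $\xi_k\coloneqq\ip{\nu^k}{z^k-x^*}$.
We have $z^k\in K_k$, so Lemma~\ref{lem:cut} applies to the three
points $b^k,c^k,z^k$.
As $D_k<\Delta_k/3$, it gives $\xi_k>r_k$ and
\begin{align}\label{eq:xi}
  \frac{D_k}{\Delta_k}\geq\frac{r_k}{3\xi_k}\geq\frac{2r_j}{9\xi_k}.
\end{align}
Since $x^*\in K_{k+1}$, the point computed in Step~3 satisfies
\[
  \nm{z^{k+1}-x^*}^2\leq\nm{z^k-x^*}^2-\frac{2R}{\sqrt N}\,\xi_k
  +\frac{R^2}N.
\]
Summing over the phase and using $\nm{z^j-x^*}\leq R$, we get
$\sum_k\xi_k\leq R\sqrt N$.
By the Cauchy--Schwarz inequality,
$\sum_k1/\xi_k\geq N^{3/2}/R\geq q/R=1/r_j$.
With~\eqref{eq:xi},
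\[
  \log\frac{\Delta_j}{\Delta_{j+N}}\geq\sum_k\frac{D_k}{\Delta_k}
  \geq\frac29.\qedhere
\]
\end{proof}

\begin{theorem}[Global rate of Algorithm~TC]\label{thm:TC}
For every $n$, every $f\in\mathcal F_{\mu,L}(\R^n)$, and every $x^1$,
the iterates of Algorithm~TC satisfy~\eqref{eq:main} for all $k\geq1$.
\end{theorem}

\begin{proof}
Assume $\Delta_{k+1}>0$.
Every iteration $i$ of a phase with parameter $q$ has $q_i\geq q/2$.
Lemma~\ref{lem:depth}, convexity, and $z^i\in K_i$ give
\begin{align}\label{eq:eccentric}
  \log\frac{\Delta_i}{\Delta_{i+1}}\geq\frac{D_i}{\Delta_i}
  \geq\frac{q_i}{3\sqrt{2\kappa}}\geq\frac q{9\sqrt\kappa}.
\end{align}
Thus, in a phase with $q\geq\kappa^{3/10}$, each iteration lowers the
logarithm of the gap by at least $1/(9\kappa^{1/5})$.

A phase with $q<\kappa^{3/10}$ has $N\leq2\kappa^{1/5}$.
If it is completed, Lemma~\ref{lem:phase} gives the same decrease on
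average over its iterations.
If it is not completed after iteration $k$, it accounts for at most
$N-1<\kappa^{1/5}$ iterations, and there is at most one such phase.
Hence
$\log(\Delta_1/\Delta_{k+1})\geq(k-\kappa^{1/5})/(9\kappa^{1/5})$,
which is~\eqref{eq:main}.
\end{proof}

\subsection{The rate with finitely many companion points}

\begin{theorem}[Global rate of Algorithm~MC]\label{thm:MC}
Let $0<\varepsilon\leq1/2$ and
$\Gamma\coloneqq\max\{\kappa^{1/3},\sqrt{\kappa/s}\}$.
Algorithm~MC reaches $\Delta_k\leq\varepsilon\Delta_1$ within
$C\,\Gamma\log(1/\varepsilon)$ iterations, for an absolute constant
$C$.
\end{theorem}

\begin{proof}
We first check that every phase starts with $f(\bar x)-f^*\leq\delta$.
For the first phase this is~\eqref{eq:PL}.
If it holds for a phase, then $\nm{\bar x-x^*}^2\leq2\delta/\mu$, so a
conclusive $\ell$ implies $f^*\geq\ell(x^*)>\tau_2$.
Either exit in Step~5 therefore leaves a gap of at most $3\delta/4$.

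Fix a phase and consider its iterations other than the last one.
During these iterations $\ell$ is not conclusive.
The quantity
\[
  \Psi\coloneqq\nm{z_1-\bar x}^2+\nm{z_2-\bar x}^2
\]
does not decrease when a cut is added, and $\Psi\leq4\delta/\mu$.
Each $z_i-\bar x$ is a linear combination of the gradients of the
current cuts, so all points used in iteration $k$ lie in $A_k$.

\emph{Each cut of iteration $k$ increases $\Psi$ by at least
$\delta^2/(32LD_k)$.}
Let the cut be made at $y$, and set $g\coloneqq\nabla f(y)$.
There is an index $i$ with $\ip g{z_i-y}\geq0$.
In Step~3 this holds because $f$ exceeds $f(y)$ beyond $y$ on the
segment.
In Step~2 it holds because $x^k$ minimizes $f$ over $A_{k-1}\ni z_i$,
where $A_0\coloneqq\{x^1\}$.
The value of the cut at $z_i$ is then at least
$f(x^k)\geq\tau_i+\delta/4$, so the updated point $z_i'$ satisfies
$\nm{z_i'-z_i}\geq\delta/(4\nm g)$.
Since $z_i$ is the projection of $\bar x$ onto a convex set containing
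$z_i'$,
\[
  \nm{z_i'-\bar x}^2\geq\nm{z_i-\bar x}^2+\frac{\delta^2}{16\nm g^2}.
\]
Finally, $y-g/L\in A_k$ and $f(y)=f(x^k)$, so~\eqref{eq:sandwich} gives
$\nm g^2\leq2LD_k$.

\emph{An iteration with fewer than $s$ cuts has $D_k\geq\mu\Psi/104$,
with $\Psi$ taken at its end.}
In this case $z_1,z_2\in K_k\cap A_k$.
As $\ell$ is convex and $\ell(\bar x)\leq f(\bar x)$, the point
$\bar x+\frac23(z_2-\bar x)$ lies in $\{\ell\leq\tau_1\}$.
Hence $\nm{z_1-\bar x}\leq\frac23\nm{z_2-\bar x}$, and
\[
  \nm{z_1-z_2}^2\geq\tfrac19\nm{z_2-\bar x}^2\geq\Psi/13.
\]
The claim follows from~\eqref{eq:midpoint}.

Now suppose that the phase has not ended after $4J$ iterations, where
$J\geq1$.
Their total decrease is at most $\omega\delta/4$, with
$\omega\coloneqq\min\{1,4\Delta_1/\delta\}$.
Call an iteration \emph{slow} if $D_k\leq\omega\delta/(4J)$.
At least $J$ of the first $2J$ iterations are slow, and so are at least
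$J$ of the next $2J$.
Each cut in a slow iteration adds at least $J\delta/(8L\omega)$ to
$\Psi$, so $\Psi\geq J^2\delta/(8L\omega)$ after the first group.
If some slow iteration of the second group has fewer than $s$ cuts,
then
\[
  \frac{\omega\delta}{4J}\geq\frac{\mu J^2\delta}{832L\omega},
  \qquad\text{that is,}\qquad J^3\leq208\,\kappa\omega^2.
\]
Otherwise $sJ^2\delta/(8L\omega)\leq4\delta/\mu$, that is,
$J^2\leq32\kappa\omega/s$.
In both cases $J\leq6\Gamma\sqrt\omega$.
The phase therefore has at most $24\Gamma\sqrt\omega+4$ iterations.

Initially $\delta\leq\kappa\Delta_1$, by~\eqref{eq:PL}.
There are $O(1+\log\kappa)$ phases with $\delta>4\Delta_1$, and their
values of $\sqrt\omega$ form a geometric sequence bounded by one.
Together they take $O(\Gamma)$ iterations.
There are $O(\log(1/\varepsilon))$ phases with
$\varepsilon\Delta_1<\delta\leq4\Delta_1$, each of length $O(\Gamma)$.
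After them the gap is at most $\varepsilon\Delta_1$.
\end{proof}

\section{Worst-case lower bounds}\label{sec:lower}

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
There are absolute constants $C$ and $\kappa_0$ with the following
property.
Let $\kappa=L/\mu\geq\kappa_0$, $p\geq0$, and $k\geq1$, and let $n$
exceed a fixed polynomial in $p$, $k$, and $\kappa$.
Consider methods of width $p$ started at $x^1=0$.
\begin{enumerate}
  \item\label{item:finite}
    For every finite method there is $f\in\mathcal F_{\mu,L}(\R^n)$
    such that
    \[\Delta_{k+1}\geq\tfrac12\exp(-Ck/\kappa^{1/3})\,\Delta_1>0.\]
  \item\label{item:complete}
    For every complete method there is $f\in\mathcal F_{\mu,L}(\R^n)$
    such that, with probability at least $1/2$,
    \[\Delta_{k+1}\geq\tfrac12\exp(-Ck/\kappa^{1/5})\,\Delta_1>0.\]
  \item\label{item:step}
    For every complete method there is $f\in\mathcal F_{\mu,L}(\R^n)$
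    such that, with probability at least $1/2$,
    \[\Delta_2\geq(1-C\kappa^{-1/4})\,\Delta_1>0.\]
\end{enumerate}
\end{theorem}

The hard functions depend on a sequence of hidden orthonormal vectors.
A method must know the next vector in order to descend below a certain
value, but this vector cannot be seen from slightly higher level sets.

\subsection{The construction}

Fix integers $M,N\geq1$ and a number $0<d\leq1/(100N)$.
Set $\eta\coloneqq1/100$ and $T\coloneqq MN$.
Write each $t\in\{1,\dots,T\}$ as $t=mN+l$, with \emph{stage}
$0\leq m<M$ and $1\leq l\leq N$.
Let $e_t=e_{m,l}$ be distinct members of an orthonormal set
$\mathcal E\subset\R^n$, and define
\begin{gather*}
  \lambda_l\coloneqq1-8ld,\qquad
  v_m\coloneqq\sum_{l=1}^Ne_{m,l},\qquad
  u_m\coloneqq2\sum_{j<m}\eta^jv_j,\qquad
  y_m(x)\coloneqq\eta^{-m}(x-u_m),\\
  \nm y_\circ\coloneqq\max\Bigl\{\frac{\nm y}{\sqrt N},\
  \max_{e\in\mathcal E}\lvert\ip ey\rvert\Bigr\}.
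\end{gather*}
The point $u_m$ is also defined for $m=M$.
Note that $\lambda_l\in[0.92,1)$, $\nm{v_m}_\circ=1$, and
$\nm y_\circ\leq\nm y$.

There are two cases, for finite and for complete methods.
\begin{itemize}
  \item[(F)] $\mathcal E=\{e_1,\dots,e_T\}$, $G\coloneqq1$, and
    \[
      h_m(x)\coloneqq\max_{l}\,
      \bigl(\lambda_l-\eta^{-m}\ip{e_{m,l}}x\bigr)_+.
    \]
  \item[(C)] $\mathcal E$ is the standard basis of $\R^n$,
    $G\coloneqq1/d$, and $h_m(x)$ is the least $\lambda\geq0$ with
    \begin{align}\label{eq:orthant}
      \Bigl\lVert\Bigl(\sum_l(\lambda_l-\lambda)_+\,e_{m,l}
      -\eta^{-m}x\Bigr)_+\Bigr\rVert\leq d\,(1+\lambda).
    \end{align}
\end{itemize}
In case (C), the sublevel sets of $h_m$ are neighborhoods of a
translated orthant, whose vertex starts to move along $e_{m,l}$ when
the level drops below $\lambda_l$.
The left side of~\eqref{eq:orthant} is jointly convex in $(x,\lambda)$,
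nonincreasing in $\lambda$, and $\eta^{-m}$-Lipschitz in $x$.
Hence, in both cases, $h_m$ is nonnegative, convex, and
$G\eta^{-m}$-Lipschitz.
In case (C) the definition also gives
\begin{align}\label{eq:negpart}
  \eta^{-m}\nm{x_-}\leq d\,(1+h_m(x)),\qquad
  h_m(x)\leq\max\{1,\eta^{-m}\nm{x_-}/d\}.
\end{align}

We add a wall and a quadratic term to each stage:
\[
  H_m\coloneqq\max\{h_m,\nm{y_m}_\circ-4\},\qquad
  Q_m\coloneqq\frac d{20N}\bigl(\nm{y_m}^2-16N\bigr),\qquad
  F_m\coloneqq\eta^{2m}(H_m+Q_m).
\]
The wall keeps the quadratic term small on the relevant sublevel sets:
\begin{align}\label{eq:Q}
  Q_m\geq-d\ \text{ everywhere},\qquad
  H_m(x)\leq2\ \Longrightarrow\
  \nm{y_m(x)}_\circ\leq6\ \text{ and }\ Q_m(x)\leq d.
\end{align}
The function $F\coloneqq\max_{m<M}F_m$ is $d/(10N)$-strongly convex.
Let $f$ be its Moreau envelope with $L_0\coloneqq2G^2/d$.
By Proposition~\ref{prop:moreau}, the condition number of $f$ is at
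most
\begin{align}\label{eq:cond}
  1+20NG^2/d^2.
\end{align}

\begin{lemma}[Separation of the stages]\label{lem:stages}
Let $0\leq m<M$.
\begin{enumerate}
  \item\label{item:later}
    If $j>m$, then $F_j\leq\max\{F_m,\eta^{2m}/4\}$ on $\R^n$.
  \item\label{item:earlier}
    If $j<m$ and $H_m(x)\leq2$, then $F_j(x)\leq0$.
  \item\label{item:values}
    $f^*\leq0$ and $f(0)\leq1$.
  \item\label{item:prox}
    If the proximal point $z$ of $x$ satisfies $F(z)\leq\eta^{2m}$,
    then $\nm{x-z}\leq d\eta^m$ and $f(x)\leq F(z)+d\eta^{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(\ref{item:later})
Set $\sigma\coloneqq\eta^{j-m}\leq\eta$.
Then $\sigma y_j=y_m-w$, where $w\coloneqq\eta^{-m}(u_j-u_m)$ has
$\nm w_\circ\leq2/(1-\eta)\leq3$.
Also $\nm{y_m}_\circ\leq H_m+4$.
In case (F), $\sigma h_j\leq1+\nm{y_m}_\circ$.
In case (C), $\sigma h_j\leq1+h_m$ by~\eqref{eq:negpart}.
In both cases it follows that $\sigma H_j\leq H_m+7$.
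Using $\nm w\leq3\sqrt N$ and $\nm{y_m}\leq\sqrt N(H_m+4)$, we also get
\[
  \sigma^2Q_j\leq\frac d{20N}\nm{y_m-w}^2
  \leq Q_m+\frac d{20}(6H_m+49).
\]
Since $\sigma,d\leq1/100$,
\[
  \eta^{-2m}F_j=\sigma^2(H_j+Q_j)
  \leq Q_m+0.013\,H_m+0.0945\leq Q_m+\max\{H_m,0.1\}.
\]
The right side equals $\eta^{-2m}F_m$ if $H_m\geq0.1$.
Otherwise it is at most $d+0.1<1/4$, by~\eqref{eq:Q}.

(\ref{item:earlier})
By~\eqref{eq:Q}, $y_j(x)=2v_j+w$ with
$\nm w_\circ\leq2\eta/(1-\eta)+6\eta<1$.
Thus $\nm{y_j(x)}_\circ\leq3$, $Q_j(x)\leq0$, and
$\eta^{-j}\ip{e_{j,l}}x\geq1$ for all $l$.
In case (F) this gives $h_j(x)=0$.
In case (C), the left side of~\eqref{eq:orthant} for stage $j$ at
$\lambda=0$ equals $\eta^{-j}\nm{x_-}$.
By~\eqref{eq:negpart} for stage $m$, this is at most $3\eta d\leq d$,
so again $h_j(x)=0$.
Hence $F_j(x)\leq0$.

(\ref{item:values})
At $x=u_M$ we have $y_j(x)=2v_j+w$ with $\nm w_\circ<1$ for every
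$j<M$, and $x_-=0$ in case (C).
The preceding argument gives $f^*\leq F(u_M)\leq0$.
By item~\ref{item:later},
$f(0)\leq F(0)\leq\max\{F_0(0),1/4\}\leq1$.

(\ref{item:prox})
Let $z'$ be any point with $F(z')=\eta^{2m}$.
Then $H_m(z')\leq1+d<2$, and the first two items show that $F=F_m$ near
$z'$.
By~\eqref{eq:Q}, every $g'\in\partial F(z')$ therefore satisfies
\[
  \nm{g'}\leq\eta^m\Bigl(G+\frac{6d}{10\sqrt N}\Bigr)\leq2G\eta^m.
\]
Now let $g\coloneqq L_0(x-z)\in\partial F(z)$.
If $F(z)<\eta^{2m}$ and $g\neq0$, the ray from $z$ in the direction $g$
meets such a point $z'$.
Monotonicity of $\partial F$ gives $\nm g^2\leq\ip{g'}g$.
So in all cases $\nm g\leq2G\eta^m$.
The two claims follow from $\nm{x-z}=\nm g/L_0$ and
$f(x)=F(z)+\nm g^2/(2L_0)$.
\end{proof}

For $t=mN+l$ define the thresholds
\[
  \alpha_t\coloneqq\eta^{2m}(\lambda_l+2d),\qquad
  \beta_t\coloneqq\eta^{2m}(\lambda_l-5d).
\]
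They satisfy $\frac12\eta^{2m}\leq\beta_t<\alpha_t<\eta^{2m}$, and
$\alpha_{t+1}<\beta_t$ for $t<T$.

\begin{lemma}[The vector $e_t$ is needed below $\beta_t$]
\label{lem:needed}
Let $t=mN+l$.
If $f(x)\leq\eta^{2m}$, then $\nm{x-u_m}\leq7\sqrt N\eta^m$.
If $f(x)<\beta_t$, then $\ip{e_t}x>d\eta^m$.
\end{lemma}

\begin{proof}
Let $f(x)\leq\eta^{2m}$ and let $z$ be the proximal point of $x$.
Then $F_m(z)\leq F(z)\leq f(x)$, so $H_m(z)\leq1+d$.
By~\eqref{eq:Q}, $\nm{z-u_m}\leq6\sqrt N\eta^m$, and
Lemma~\ref{lem:stages}(\ref{item:prox}) gives $\nm{x-z}\leq d\eta^m$.
This proves the first claim.

If $f(x)<\beta_t$, then $h_m(z)<\lambda_l-4d$.
In both cases the definition of $h_m$ gives
\[
  \lambda_l-h_m(z)-\eta^{-m}\ip{e_t}z\leq2d.
\]
Hence $\ip{e_t}z>2d\eta^m$, and so $\ip{e_t}x>d\eta^m$.
\end{proof}

\begin{lemma}[The vector $e_t$ is invisible above $\alpha_t$]
\label{lem:invisible}
Let $t=mN+l$.
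\begin{enumerate}
  \item In case \textup{(C)}, the function $\max\{f,\alpha_t\}$ depends
    only on $e_1,\dots,e_{t-1}$.
  \item In case \textup{(F)}, if $f(x)>\alpha_t$ and $x$ is orthogonal
    to $e_t,\dots,e_T$, then so is $\nabla f(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\gamma\coloneqq\eta^{2m}(\lambda_l+d)$, and let $\tilde F_m$ be
$F_m$ with $h_m$ replaced by $\max\{h_m,\lambda_l\}$.
Wherever $\tilde F_m\neq F_m$ we have $H_m<\lambda_l$, and both
functions are at most $\gamma$ by~\eqref{eq:Q}.
Together with Lemma~\ref{lem:stages}(\ref{item:later}), this gives
\begin{align}\label{eq:trunc}
  \max\{F,\gamma\}=\max\{F_0,\dots,F_{m-1},\tilde F_m,\gamma\}.
\end{align}
Let $f(x)>\alpha_t$ and let $z$ be the proximal point of $x$.
By Lemma~\ref{lem:stages}(\ref{item:prox}), $F(z)>\gamma$.

In case (C), the vectors $e_t,\dots,e_T$ do not appear
in~\eqref{eq:orthant} when $\lambda\geq\lambda_l$.
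The right side of~\eqref{eq:trunc} therefore depends only on
$e_1,\dots,e_{t-1}$.
Let $F'$ and $f'$ come from another sequence with the same first $t-1$
vectors.
Then $F'=F$ near $z$, so $z$ is also the proximal point of $x$ for
$F'$, and $f'(x)=f(x)$.
Exchanging the roles of the two sequences proves the first claim.

In case (F), fix $t'\geq t$ and set
$z^\circ\coloneqq z-\ip{e_{t'}}z\,e_{t'}$.
For $j\leq m$ we have $\ip{e_{t'}}{u_j}=0$, so passing from $z$ to
$z^\circ$ increases neither $\nm{y_j}_\circ$ nor $Q_j$.
It leaves $h_j$ unchanged for $j<m$, and it does not increase
$\max\{h_m,\lambda_l\}$.
By~\eqref{eq:trunc}, $F(z^\circ)\leq F(z)$.
Since $\ip{e_{t'}}x=0$, we also have $\nm{x-z^\circ}\leq\nm{x-z}$.
Uniqueness of the proximal point gives $z^\circ=z$.
Hence $\nabla f(x)=L_0(x-z)$ is orthogonal to $e_{t'}$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
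We show that the hidden vectors can be chosen so that
\begin{align}\label{eq:slow}
  f(x^t)\geq\beta_t\qquad\text{for }t=1,\dots,T,
\end{align}
with probability at least $1/2$ in the case of complete methods.
By Lemma~\ref{lem:stages}(\ref{item:values}), this implies
\begin{align}\label{eq:ratio}
  \frac{\Delta_t}{\Delta_1}\geq\frac{\beta_t-f^*}{1-f^*}\geq\beta_t.
\end{align}
The argument is unchanged if $f$ is multiplied by a fixed positive
constant.
To obtain a member of $\mathcal F_{\mu,L}(\R^n)$, it is thus enough
that~\eqref{eq:cond} be at most $\kappa$.

\emph{Finite methods.}
We use case (F) with $n\geq(p+1)T$.
At the start of iteration $t$, choose a unit vector $e_t$ orthogonal to
the current $W$ and to $e_1,\dots,e_{t-1}$.
Since $x^t\in W$, Lemma~\ref{lem:needed} gives $f(x^t)\geq\beta_t$,
whatever the later vectors are.

It remains to check that the answers given during an iteration $t<T$
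do not depend on the later vectors.
At any moment of this iteration, let
$V\coloneqq W+\operatorname{span}\{e_1,\dots,e_t\}$.
The later vectors will be orthogonal to $V$.
Any two such continuations are related by an orthogonal map $U$ that
fixes $V$ pointwise, and the corresponding functions satisfy
$f'(Ux)=f(x)$.
So $f'=f$ on $W$, and $\nabla f'(y)=U\nabla f(y)$ for $y\in W$.

If the gradient at $y$ is requested, then
$f(y)\geq f(x^t)\geq\beta_t>\alpha_{t+1}$.
The function $f$ is invariant under the reflection in
$\operatorname{span}\{y,e_1,\dots,e_T\}$, so $\nabla f(y)$ lies in this
subspace.
By Lemma~\ref{lem:invisible}, it is orthogonal to $e_{t+1},\dots,e_T$.
Hence $\nabla f(y)\in V$ and $\nabla f'(y)=\nabla f(y)$.
This proves~\eqref{eq:slow}.

\emph{Complete methods.}
We use case (C).
Let $B\coloneqq\lceil98TN(p+1)/d^2\rceil$ and $n\geq TB$.
Take $T$ disjoint blocks of $B$ standard basis vectors, and draw $e_t$
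uniformly from the $t$-th block, independently for each $t$.
Fix the random seed of the method, and let $E_t$ be the event that
$f(x^j)\geq\beta_j$ for all $j\leq t$.
Since $x^1=0$, Lemma~\ref{lem:needed} shows that $E_1$ always holds.

Let $t<T$.
Because $\beta_t>\alpha_{t+1}$, the function $\max\{f,\alpha_{t+1}\}$
determines, one search after another, whether $E_t$ holds.
On $E_t$ it also determines $x^1,\dots,x^t$, all the information the
method has received, and hence $\Pi_t$.
By Lemma~\ref{lem:invisible}, these depend only on $e_1,\dots,e_t$.

Condition on $e_1,\dots,e_t$, and assume that $E_t$ holds.
Let $m$ be the stage of $t+1$, so that $u_m$ is determined.
Let $P$ be the orthogonal projector onto
$\operatorname{span}(\Pi_t-u_m)$.
Since $\sum_{e\in\mathcal E}\nm{Pe}^2\leq p+1$, at most $49N(p+1)/d^2$
basis vectors satisfy $\nm{Pe}>d/(7\sqrt N)$.
With probability at least $1-1/(2T)$, the vector $e_{t+1}$ is not among
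them.
In that case, any $x\in\Pi_t$ with $f(x)<\beta_{t+1}$ would satisfy, by
Lemma~\ref{lem:needed},
\[
  d\eta^m<\ip{e_{t+1}}x=\ip{Pe_{t+1}}{x-u_m}
  \leq\frac d{7\sqrt N}\cdot7\sqrt N\eta^m,
\]
which is impossible.
So $E_{t+1}$ holds.
Thus $E_T$ has probability at least $1/2$ for every seed.
By averaging, there is a fixed sequence $e_1,\dots,e_T$ for
which~\eqref{eq:slow} holds with probability at least $1/2$ over the
seed.

\emph{Choice of the parameters.}
For items~\ref{item:finite} and~\ref{item:complete}, take $d=1/(100N)$.
Then~\eqref{eq:cond} equals $1+2\cdot10^5N^3$ in case (F) and
$1+2\cdot10^9N^5$ in case (C).
Let $N$ be the largest integer for which this number is at most
$\kappa$.
For $\kappa\geq\kappa_0$, it is of order $\kappa^{1/3}$ and
$\kappa^{1/5}$, respectively.
With $M=\lfloor k/N\rfloor+1$, inequality~\eqref{eq:ratio} gives
\[
  \frac{\Delta_{k+1}}{\Delta_1}\geq\beta_{k+1}
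  \geq\tfrac12\eta^{2k/N}\geq\tfrac12e^{-10k/N}.
\]
For item~\ref{item:step}, take case (C) with $M=1$, $N=2$, and
$d=(40/(\kappa-1))^{1/4}$, which is at most $1/200$ for
$\kappa\geq\kappa_0$.
Then~\eqref{eq:cond} equals $\kappa$, and
$\Delta_2/\Delta_1\geq\beta_2=1-21d$.
\end{proof}

\begin{corollary}[Convex objectives]\label{cor:convex}
There are absolute constants $C,c>0$ with the following properties.
If $f$ is convex and $L$-smooth and $K_1$ is bounded, then Algorithm~TC
satisfies $\Delta_{k+1}\leq CLR_1^2/k^4$ for all $k\geq1$.
Conversely, let $p$ and $k$ be given and let $n$ be large enough.
For every complete method of width $p$, there is such a function on
which $\Delta_{k+1}\geq cLR_1^2/k^4>0$ with probability at least $1/2$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{lem:phase} and of the first inequality
in~\eqref{eq:depths} do not use strong convexity.
In a phase with parameter $q$ we have $r_i\leq2R_1/q$, and hence
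$D_i\geq\Delta_i^2q^2/(48LR_1^2)$.

Fix $\varepsilon>0$.
By Lemma~\ref{lem:phase}, the iterations with
$\varepsilon<\Delta_i\leq2\varepsilon$ belong to at most five phases.
If one phase contains $J$ of them, then $J\leq2q^{2/3}$.
Their total decrease is at most $2\varepsilon$, so also
$J\leq96LR_1^2/(\varepsilon q^2)$.
Thus $J^4\leq768LR_1^2/\varepsilon$.
Summing over $\varepsilon,2\varepsilon,4\varepsilon,\dots$ shows that
$O((LR_1^2/\varepsilon)^{1/4})$ iterations have $\Delta_i>\varepsilon$,
which is the upper bound.

For the lower bound, take case (C) with $M=1$, $N=k+1$, and
$d=1/(100N)$.
Then $L_0=2\cdot10^6N^3$, and $R_1\leq7\sqrt N$ by
Lemma~\ref{lem:needed}.
On the event~\eqref{eq:slow} we have $\Delta_{k+1}\geq\beta_N\geq1/2$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The linear dependence on $\kappa$ in the analysis of ME is not inherent
in working on level sets.
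With memory and sufficiently many companion points, the optimal
dependence is $\kappa^{1/3}$, and with the whole level set it is
$\kappa^{1/5}$.
Restarting a method with the rate $k^{-4}$ would only give
$\kappa^{1/4}$; the further gain comes from the circumcenter, which
turns strong convexity into a decrease at every step.

Three questions are not settled here.
For $s$ much smaller than $\kappa^{1/3}$, we do not know whether the
term $\sqrt{\kappa/s}$ in Theorem~\ref{thm:MC} can be replaced by
$\sqrt\kappa/s$.
We also do not know whether a rule that depends on $K_k$ alone, such as
the midpoint of Theorem~\ref{thm:one}, can have the exponent $1/5$ over
a long run.
Finally, it would be useful to identify structured objectives for which
approximate centers, accurate enough for Theorem~\ref{thm:TC}, can be
computed cheaply.

\end{document}
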